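# EXACT MINIMAX RATE OF DISTRIBUTED SUB-GRADIENT LEARNING FOR SUPPORT VECTOR MACHINES WITH A FREE BIAS AND SLACK VARIABLES

Claude

*Autonomous unpublished manuscript*

This paper determines how fast a switching network can learn the weights of a support vector machine from stochastic sub-gradients, when the bias is unregularized and each sample has its own slack variable. For $M$ agents, $T$ rounds, regularization coefficient $\lambda$ and features in the unit ball, we prove that the minimax error is $(1+o(1))\ln T/(2\lambda MT)$ on every jointly connected network. Thus the logarithm, which is removable once the bias is regularized, is unavoidable for this problem. The upper bound holds for all convex 1-Lipschitz losses and combines a strongly convex solver with a noisy binary search. The lower bound needs only two feature vectors and four nonzero slacks per agent. We also give finite-time bounds that match up to an absolute constant.

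*Keywords:* support vector machine, unregularized bias, distributed optimization, minimax rate, noisy binary search

*Classification:* 90C25, 68W15, 93A14

## 1. INTRODUCTION

Stochastic sub-gradient methods are a standard way to train support vector machines (SVMs), and their fast rates rest on strong convexity. The SVM objective, however, is strongly convex in the weights and only convex in the bias. Pegasos [12] and the method of Lee and Wright [11] therefore either change the objective or accept the rate $O(1/\sqrt T)$. The method of [2] keeps a free bias, but processes the whole data set at every step.

The same issue arises in networks. Wang, Lin and Qin [13] formulated a distributed SVM with random Fourier features, a free bias and a slack $c_{ij}$ for each sample. They obtained the rate $O(\ln T/T)$ after assuming strong convexity in all variables [13, Remark 4.1]. Under that assumption the logarithm was later removed [14]. Optimal methods for time-varying networks are now known for both strongly convex and merely convex problems [3, 10]. To our knowledge, $O(1/\sqrt T)$ is still the best published sub-gradient guarantee for the problem as formulated in [13].

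We ask what the true rate of that problem is. The bias cannot be learned quickly (Proposition 5.4), so the question concerns the weights, which we judge by the objective value they give with the best bias. The contributions are as follows.

- **A necessary logarithm.** Every sub-gradient algorithm has worst-case error at least $(1-o(1))\ln T/(2\lambda MT)$, although it is asked only for the strongly convex variables. The weights depend on the order of two nearby kinks of the loss, and this one bit costs as much as locating the kinks.
- **Matching algorithms.** We attain this bound, including the constant $1/2$, on every jointly connected network. After a burn-in period, the minimax error has order $\ln(3+\lambda^2R^2MT)/(\lambda MT)$, where $R$ bounds the optimal bias.

Several ingredients come from earlier work. Hush, Scovel and Steinwart [8] exploited the partial stability of exact SVM solutions with a bias. Our inner solver is the smoothing scheme of Duchi, Bartlett and Wainwright [4], with noise added to the bias alone. Searching at a posterior median goes back to [1, 7], and search with monotone probabilities to [9]. Gretta and Price [6] found the sharp constant for the latter, and we borrow their idea of screening quantiles of the queried points. Foster et al. [5] used noisy binary search to show that making a gradient small costs a logarithm; their upper bound has three.

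Section 2 formulates the problem, and Section 3 reduces it to a scalar search. Section 4 analyzes the algorithms. Section 5 proves the lower bound and the main result, Theorem 5.2. Section 6 concludes.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

Agent $i\in\{1,\dots,M\}$ holds $n_i$ samples with features $\phi_{ij}\in\mathbf R^{2d}$, $\|\phi_{ij}\|\le1$, labels $y_{ij}\in\{-1,1\}$ and slacks $c_{ij}\in\mathbf R$. As in [13], the loss at score $s$ is $\ell_{ij}(s)=\max\{0,1-y_{ij}s-c_{ij}\}$. The objective, averaged over the agents, is

$$F(w,b)=\frac\lambda2\|w\|^2+L(w,b),\qquad L(w,b)=\frac1M\sum_{i=1}^M\frac1{n_i}\sum_{j=1}^{n_i}\ell_{ij}(w^\top\phi_{ij}+b).\tag{1}$$

**Assumption 2.1.** The union of the communication graphs of any $B$ consecutive rounds is strongly connected.

**Assumption 2.2.** $F$ has a minimizer $(w^*,b^*)$ with $|b^*|\le R$, where $R>0$.

Thus the radius $R$ of [13] serves as prior knowledge rather than as an active constraint. Optimality gives $\|w^*\|\le1/\lambda$.

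In each round of a *sub-gradient algorithm*, agent $i$ may query one point $(w,b)$. It observes only

$$\ell'_{ij}(w^\top\phi_{ij}+b)\,(\phi_{ij},1),\tag{2}$$

where $j$ is a fresh uniform index and $\ell'_{ij}$ is the right derivative. It then sends any message to its current neighbors. Algorithm 1 of [13] accesses the data in this way. The agents have distinct labels, know $M,B,\lambda,R,T$, and may randomize.

The error of a weight vector is

$$\Delta(w)=\inf_bF(w,b)-F(w^*,b^*)\ \ge\ \frac\lambda2\|w-w^*\|^2.\tag{3}$$

The inequality holds because $\inf_bL(w,b)$ is convex in $w$. If $\hat w_i$ denotes the output of agent $i$, the minimax error is

$$\mathcal R_T=\inf\ \sup\ \max_i\ \mathbb E\,\Delta(\hat w_i).$$

Here the infimum is over $T$-round sub-gradient algorithms, and the supremum is over data sets of any size satisfying Assumption 2.2.

Put $n=MT$ and $D=MB$. If agents forward labeled messages, each message reaches a new agent every $B$ rounds until all have it. Hence all agents can compute the exact average of $M$ local vectors in $D$ rounds. We call this an *exchange*. In our algorithms all agents therefore hold the same iterates.

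## 3. REDUCTION TO A SCALAR SEARCH

In this section and the next, the $\ell_{ij}$ may be any convex 1-Lipschitz functions. Section 3.1 controls $\Delta$ by one monotone scalar function, and Section 3.2 gives a rule for finding a point where that function is small.

### 3.1. Anchoring the bias

Write $\partial_bL(w,b)$ for the subdifferential of $L(w,\cdot)$. If $b'-b>\|w'-w\|$, every score is strictly larger at $(w',b')$ than at $(w,b)$. Therefore

$$b'-b>\|w'-w\|\ \Longrightarrow\ g'\ge g\quad\text{for all } g'\in\partial_bL(w',b'),\ g\in\partial_bL(w,b).\tag{4}$$

Since $0\in\partial_bL(w^*,b^*)$, it follows that $L(w,\cdot)$ has a minimizer within $\|w-w^*\|$ of $b^*$.

For an *anchor* $a\in\mathbf R$ and $0<\mu\le\lambda$, let $(\bar w,\bar b)$ be the minimizer of

$$F_{\mu,a}(w,b)=F(w,b)+\frac\mu2(b-a)^2,\qquad\text{and set}\qquad\psi_\mu(a)=\mu(a-\bar b).$$

The next lemma shows that the anchor affects $\Delta$ only to second order in $\psi_\mu(a)$.

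**Lemma 3.1.** (a) $\psi_\mu$ is nondecreasing and $\mu$-Lipschitz, and $\psi_\mu(b^*)=0$.

(b) If $F_{\mu,a}(w,b)\le\min F_{\mu,a}+\epsilon$, then

$$|\mu(a-b)-\psi_\mu(a)|\le\sqrt{2\mu\epsilon},\qquad\sqrt{\Delta(w)}\le\frac{|\psi_\mu(a)|}{\sqrt{2\lambda}}+\sqrt\epsilon.$$

*Proof.* Write $\psi=\psi_\mu(a)$. Optimality gives $(0,\psi)\in\partial F(\bar w,\bar b)$. For a second anchor $a'$, monotonicity of $\partial F$ gives $(\psi-\psi')(\bar b-\bar b')\ge0$, that is, $\mu(\psi-\psi')(a-a')\ge(\psi-\psi')^2$. Also $(w^*,b^*)$ minimizes $F_{\mu,b^*}$. This proves (a).

The point $(\bar w,\bar b)$ minimizes $F(w,b)-\psi b$, and

$$F_{\mu,a}(w,b)-\min F_{\mu,a}=\big[F(w,b)-\psi b\big]-\big[F(\bar w,\bar b)-\psi\bar b\big]+\frac\mu2(b-\bar b)^2.\tag{5}$$

This gives the first inequality of (b).

Let $h_t(w)=\inf_b\{L(w,b)-tb\}$. Both $h_0(w^*)$ and $h_\psi(\bar w)$ are finite. Since $L$ is 1-Lipschitz in $w$, $h_0$ and $h_\psi$ are finite everywhere. For $t$ strictly between $0$ and $\psi$, the function $b\mapsto L(w,b)-tb$ is therefore coercive. Let $q_t(w)$ be its smallest minimizer.

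The map $q_t$ is 1-Lipschitz. Otherwise there are $w,w',b'$ with $q_t(w)+\|w'-w\|<b'<q_t(w')$. The elements of $\partial_bL(w',b')$ are then at least $t$ by (4), and less than $t$ by the definition of $q_t(w')$.

The function $t\mapsto-h_t(w)$ is the convex conjugate of $L(w,\cdot)$. It is continuous on the segment from $0$ to $\psi$ and has sub-gradient $q_t(w)$ inside it. Hence

$$h_0(w)-h_\psi(w)=\int_0^\psi q_t(w)\,dt,$$

which is $|\psi|$-Lipschitz in $w$.

The function $H=\frac\lambda2\|\cdot\|^2+h_\psi$ is $\lambda$-strongly convex with minimizer $\bar w$. By (5), $H(w)\le H(\bar w)+\epsilon$, so $\|w-\bar w\|\le\sqrt{2\epsilon/\lambda}$. Thus

$$\begin{aligned}\Delta(w)&\le H(w)-H(w^*)+|\psi|\,\|w-w^*\|\\&\le\epsilon-\frac\lambda2\|\bar w-w^*\|^2+|\psi|\,\|\bar w-w^*\|+|\psi|\sqrt{2\epsilon/\lambda}\ \le\ \Big(\frac{|\psi|}{\sqrt{2\lambda}}+\sqrt\epsilon\Big)^2.\qquad\square\end{aligned}$$

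A good anchor can also be recognized while the weights are frozen at an inexact value.

**Lemma 3.2.** If $\mu\le\lambda/2$, then for all $a,w,b$ and $g\in\partial_bL(w,b)$,

$$|\psi_\mu(a)|\le\max\big\{|g|,\ 2\mu(|a-b|+\|w-w^*\|)\big\}.$$

*Proof.* Suppose $\psi=\psi_\mu(a)>2\mu(|a-b|+\|w-w^*\|)$. Lemma 3.1(b) with $\epsilon=0$ and (3) give $\|\bar w-w^*\|\le\psi/\lambda\le\psi/(2\mu)$. Therefore

$$b-\bar b\ge\frac\psi\mu-|a-b|>\frac\psi{2\mu}+\|w-w^*\|\ge\|w-\bar w\|.$$

Since $\psi\in\partial_bL(\bar w,\bar b)$, (4) yields $g\ge\psi$. The case of negative $\psi$ is symmetric. $\square$

### 3.2. Median search

The *median search* with parameters $\bar R>0$ and $\beta\in(0,1)$ starts from the uniform density $f_1$ on $[-\bar R,\bar R]$. At step $t$ it proposes the median $a_t$ of $f_t$, receives a number $Y_t\in[-1,1]$, and sets

$$f_{t+1}(u)=f_t(u)\big(1+\beta Y_t\operatorname{sgn}(a_t-u)\big).$$

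This is again a positive probability density.

**Lemma 3.3.** Let $[b-\rho,b+\rho]\subseteq[-\bar R,\bar R]$ with $\rho>0$, and let $s_t$ be $(a_t-b)/\rho$ clipped to $[-1,1]$. For all $Y_1,\dots,Y_J$,

$$\sum_{t=1}^JY_ts_t\le\frac{\ln(\bar R/\rho)}\beta+\frac\beta{2(1-\beta)}\sum_{t=1}^JY_t^2.$$

*Proof.* Over $u\in[b-\rho,b+\rho]$, the average of $\operatorname{sgn}(a_t-u)$ is $s_t$. By Jensen's inequality, the average of $\ln f_{J+1}(u)$ is at most $-\ln(2\rho)$. Expand $\ln f_{J+1}$ as a sum, and use $\ln(1+x)\ge x-x^2/(2(1-\beta))$ for $|x|\le\beta$. $\square$

## 4. DISTRIBUTED SEARCH-BASED SVM ALGORITHMS

We first solve the anchored problem, following [4].

> **Algorithm 1.** $\mathrm{Solve}(\mu,a,\tau)$
>
> Set $Q=2/\mu$, $\Lambda=\operatorname{diag}(\lambda I,\mu)$, $K=\lceil\sqrt{M\tau}\rceil$, $S=\lfloor\tau/(2K)\rfloor$ and $\gamma_0=z_0=(0,a)$.
>
> For $t=1,\dots,K$, with $\alpha_t=t^3-(t-1)^3$, $\theta_t=\alpha_t/t^3$ and $\nu_t=144Q/t^2$:
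>
> 1. Set $\zeta_t=(1-\theta_t)\gamma_{t-1}+\theta_tz_{t-1}$.
> 2. Each agent makes $S$ queries at $\zeta_t+(0,\nu_t\xi)$, each with a fresh $\xi$ uniform on $[-1,1]$. An exchange gives the average $g_t$ of all answers.
> 3. Set $z_t=\gamma_0-t^{-3}\Lambda^{-1}\sum_{s\le t}\alpha_sg_s$ and $\gamma_t=(1-\theta_t)\gamma_{t-1}+\theta_tz_t$.
>
> Output $(w,b)=\gamma_K$ and $\hat\psi=\mu(a-b)$.

**Lemma 4.1.** If $\tau\ge16MD^2$, Algorithm 1 takes at most $\tau$ rounds, its output satisfies $\|w\|\le1/\lambda$, and

$$\mathbb EF_{\mu,a}(w,b)-\min F_{\mu,a}\le\frac{C_0}{\mu M\tau},\qquad C_0=1500.$$

*Proof.* Since $K\le2\sqrt{M\tau}$, we have $S\ge D$. Hence $K(S+D)\le\tau$ and $KS\ge\tau/4$. The vector $-\lambda w$ is a convex combination of vectors of norm at most one.

Let $\|\gamma\|_\Lambda^2=\gamma^\top\Lambda\gamma$, with dual norm $\|\cdot\|_*$. Every answer (2) has squared dual norm at most $Q$. Put $L_t(w,b)=\mathbb EL(w,b+\nu_t\xi)$. Convexity and the symmetry of $\xi$ give $L\le L_{t+1}\le L_t\le L+\nu_t$. Each smoothed loss has a $(1/\nu_t)$-Lipschitz derivative, so $L_t$ is $(Q/\nu_t)$-smooth in $\|\cdot\|_\Lambda$. The error $e_t=g_t-\nabla L_t(\zeta_t)$ has conditional mean zero, and $\mathbb E\|e_t\|_*^2\le Q/(MS)$.

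Define $\pi(\gamma)=\frac12\|\gamma-\gamma_0\|_\Lambda^2$, $d_t=z_t-z_{t-1}$ and

$$l_t(\gamma)=L_t(\zeta_t)+\langle g_t,\gamma-\zeta_t\rangle+\pi(\gamma),\qquad\Psi_t=\sum_{s\le t}\alpha_sl_s.$$

The quadratic $\Psi_t$ is minimized at $z_t$, so

$$\Psi_t(z_t)=\Psi_{t-1}(z_{t-1})+\tfrac12(t-1)^3\|d_t\|_\Lambda^2+\alpha_tl_t(z_t).$$

We have $\gamma_t-\zeta_t=\theta_td_t$ and $\alpha_t\le3t^2$. Smoothness and convexity therefore give

$$t^3(L_t+\pi)(\gamma_t)\le(t-1)^3(L_t+\pi)(\gamma_{t-1})+\alpha_tl_t(z_t)-\alpha_t\langle e_t,z_t-\zeta_t\rangle+\frac{t^3}{32}\|d_t\|_\Lambda^2.$$

Let $V_t=t^3(L_t+\pi)(\gamma_t)-\Psi_t(z_t)$ and $V_0=0$. For $t\ge2$ we have $(t-1)^3/2\ge t^3/16$, so Young's inequality yields

$$V_t\le V_{t-1}-\alpha_t\langle e_t,z_{t-1}-\zeta_t\rangle+72\,t\,\|e_t\|_*^2.$$

For $t=1$ this holds with the extra term $\|d_1\|_\Lambda^2/16\le Q/16$. Thus $\mathbb EV_K\le Q/16+72K^2Q/(MS)$. Moreover,

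$$\mathbb E\Psi_K(z_K)\le\mathbb E\Psi_K(\bar w,\bar b)\le K^3\min F_{\mu,a}+\sum_t\alpha_t\nu_t\le K^3\min F_{\mu,a}+432QK.$$

Adding and dividing by $K^3$, the expected error is at most $433Q/K^2+72Q/(MKS)\le721Q/(M\tau)$. $\square$

With $\mu=\lambda$ and $a=0$, Lemma 4.1 solves the SVM with a regularized bias at rate $O(1/(\lambda MT))$. For the free bias we search for the anchor. Put

$$\kappa=\ln(3+\lambda^2R^2MT).$$

> **Algorithm 2.** Anchor search
>
> Let $J$ be the least odd integer with $J\ge40\kappa$. Set $\tau=\lfloor T/(J+1)\rfloor$, $\delta=\sqrt{200C_0/(M\tau)}$ and $\rho=\delta/\lambda$.
>
> 1. Run $J$ steps of the median search with $\bar R=R+\rho$ and $\beta=1/2$. At step $t$, obtain $\hat\psi_t$ from $\mathrm{Solve}(\lambda,a_t,\tau)$. Take $Y_t=\operatorname{sgn}\hat\psi_t$ if $|\hat\psi_t|>2\delta$, and $Y_t=0$ otherwise.
> 2. Let $\hat a$ be the median of $a_1,\dots,a_J$. Output the weights $\hat w$ of $\mathrm{Solve}(\lambda,\hat a,\tau)$.

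Theorem 4.2 shows that this search costs a single logarithm.

**Theorem 4.2.** There is an absolute constant $C_1$ such that, under Assumptions 2.1 and 2.2 and for $T\ge700M^3B^2\kappa$, Algorithm 2 satisfies

$$\mathbb E\,\Delta(\hat w)\le\frac{C_1\kappa}{\lambda MT}.$$

*Proof.* Since $J+1\le43\kappa$, we have $\tau\ge16MD^2$ and $\tau\ge T/(86\kappa)$. Also $\bar R/\rho\le1+\lambda R\sqrt n\le e^\kappa$.

Write $\psi=\psi_\lambda$, and call step $t$ *accurate* if $|\hat\psi_t-\psi(a_t)|\le\delta$. By Lemmas 3.1(b) and 4.1 and Markov's inequality, each step is inaccurate with conditional probability at most $1/100$. The number $I$ of inaccurate steps thus satisfies

$$\mathbb P(I\ge J/10)\le10^{-J/10}\,\mathbb E\,10^I\le10^{-J/10}\,1.09^J\le e^{-2\kappa}.$$

Let $U$ count the accurate steps with $Y_t\ne0$. At such a step $Y_t\psi(a_t)>\delta$, so $Y_t(a_t-b^*)>\rho$ by Lemma 3.1(a). Lemma 3.3 with $b=b^*$ gives $U-I\le2\kappa+(U+I)/2$, that is, $U\le4\kappa+3I$.

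Every step with $|\psi(a_t)|>3\delta$ is counted by $U$ or $I$. If $I<J/10$, there are fewer than $J/2$ such steps. As $\{|\psi|\le3\delta\}$ is an interval, it then contains $\hat a$. In all cases $|\psi(\hat a)|\le2\lambda\bar R\le2\delta e^\kappa$. Hence $\mathbb E\psi(\hat a)^2\le13\delta^2$, and Lemmas 3.1(b) and 4.1 give

$$\mathbb E\Delta(\hat w)\le\frac{13\delta^2}\lambda+\frac{2C_0}{\lambda M\tau}\le\frac{C_1\kappa}{\lambda MT}.\qquad\square$$

To reach the exact constant, we spend almost all queries on a search with frozen weights, where the answers are unbiased. Put $\omega=\sqrt{\ln n/n}$.

> **Algorithm 3.** Frozen-weight search, with an integer parameter $k\ge3$ and $T$ large
>
> Set $m=kMD$, $N=km$, $\mu=\lambda/k$ and $J=\big\lfloor\frac{(k-2)T}{k(k+1)D}\big\rfloor$.
>
> 1. Run Algorithm 2 with horizon $\lfloor T/k\rfloor$ to obtain $w_0$.
> 2. Run $J$ steps of the median search with $\bar R=R+2/\lambda+1$ and $\beta=m\omega$. At step $t$, each agent makes $kD$ queries at $(w_0,a_t)$. An exchange gives the average $Y_t$ of the last coordinates of the $m$ answers.
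> 3. Sort $a_1,\dots,a_J$. The *candidates* are the entries whose ranks are multiples of $\lceil J/N\rceil$.
> 4. Run $\mathrm{Solve}(\mu,a,\lfloor T/(kN)\rfloor)$ for each candidate $a$. Output the weights $\hat w$ of a run with the smallest $|\hat\psi|$.

There are at most $N$ candidates, so the algorithm takes at most $T$ rounds.

**Theorem 4.3.** Fix $M,B,\lambda,R,k$. Under Assumptions 2.1 and 2.2, Algorithm 3 satisfies, uniformly over the data,

$$\mathbb E\,\Delta(\hat w)\le\big(\eta_k^2+o(1)\big)\frac{\ln T}{2\lambda MT}\quad\text{as }T\to\infty,$$

where

$$\eta_k=\frac k{2(k-1)}\Big(\frac{k+1}{k-2}+\frac{k+1}k\Big)+2\sqrt{\frac{2C_1}k}\ \longrightarrow\ 1\quad\text{as }k\to\infty.$$

*Proof.* Since $\|w_0-w^*\|\le2/\lambda$, the function $L(w_0,\cdot)$ has a minimizer $b_0$ with $|b_0|\le\bar R-1$. Let $p$ be its right derivative. Put $\rho=n^{-1/2}$ and

$$\chi(a)=|p(a)|\,\mathbf 1\{|a-b_0|\ge\rho\}.$$

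The sublevel sets of $\chi$ are intervals. Apply Lemma 3.2 at $w_0$, with $(b,g)=(b_0,0)$ if $|a-b_0|<\rho$ and with $(b,g)=(a,p(a))$ otherwise. This gives

$$|\psi_\mu(a)|\le\chi(a)+2\mu(\rho+\|w_0-w^*\|).\tag{6}$$

We first bound the smallest value $\chi_{\min}$ of $\chi$ on the candidates. Given the past, $Y_t$ has mean $p(a_t)$ and variance at most $1/m$. Let $s_t$ be as in Lemma 3.3 with $b=b_0$. Put $\beta'=\beta/(2(1-\beta))$ and $X_t=Y_ts_t-\beta'Y_t^2$. Since $p(a_t)s_t\ge\chi(a_t)$ and $|p|\le1$,

$$\mathbb E[X_t\mid\text{past}]\ge(1-\beta')\chi(a_t)-\beta'\Big(\frac1m+\mathbf 1\{|a_t-b_0|<\rho\}\Big).$$

Let $\bar\chi$ be the average of the $\chi(a_t)$, and let $f$ be the fraction of steps with $|a_t-b_0|<\rho$. Lemma 3.3 yields

$$(1-\beta')\bar\chi\le\frac{\ln(\bar R/\rho)}{\beta J}+\frac{\beta'}m(1+mf)+\Xi,\qquad\Xi=\frac1J\sum_t\big(\mathbb E[X_t\mid\text{past}]-X_t\big).\tag{7}$$

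For large $T$ we have $|X_t|\le2$, so $\|\Xi\|_{L^2}\le2/\sqrt J=o(\omega)$. Since $mJ\sim n(k-2)/(k+1)$, we also have

$$\frac{\ln(\bar R/\rho)}{\beta J}\sim\frac{k+1}{k-2}\cdot\frac\omega2,\qquad\frac{\beta'}m\sim\frac\omega2.$$

Any interval containing at least $J/N$ of the $a_t$ contains a candidate. If $f\ge1/N$, this gives $\chi_{\min}=0$. Otherwise $mf\le1/k$. By Markov's inequality, the interval $\{\chi\le\bar\chi N/(N-1)\}$ contains at least $J/N$ of the $a_t$, so $\chi_{\min}\le\bar\chi k/(k-1)$. Combining the two cases with (7),

$$\|\chi_{\min}\|_{L^2}\le\Big[\frac k{2(k-1)}\Big(\frac{k+1}{k-2}+\frac{k+1}k\Big)+o(1)\Big]\omega.\tag{8}$$

Next, Theorem 4.2 and (3) give

$$2\mu\big(\mathbb E\|w_0-w^*\|^2\big)^{1/2}\le\big(2\sqrt{2C_1/k}+o(1)\big)\omega.\tag{9}$$

Finally, let $\epsilon$ be the largest optimization error among the runs in step 4. As $N$ is fixed, Lemma 4.1 gives $\mathbb E\epsilon=O(1/n)=o(\omega^2)$. Each $\hat\psi$ is within $\sqrt{2\mu\epsilon}$ of the corresponding $\psi_\mu(a)$. Therefore Lemma 3.1(b) and (6) give

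$$\sqrt{2\lambda\Delta(\hat w)}\le\chi_{\min}+2\mu(\rho+\|w_0-w^*\|)+2\sqrt{2\mu\epsilon}+\sqrt{2\lambda\epsilon}.$$

Take $L^2$ norms, and use (8), (9), $\rho=o(\omega)$ and $\ln n\sim\ln T$. $\square$

## 5. LOWER BOUND AND THE EXACT RATE

We return to the hinge loss. Fix distinct features $\phi^+,\phi^-$ of equal norm, and put $u=(\phi^+-\phi^-)/2$ and $r=\|u\|$. Given an integer $h\ge1$, a number $R'>0$ and kinks $\vartheta_+,\vartheta_-\in(-R',R')$, give every agent the data set of Table 1.

| Copies | Feature | Label | Slack | Loss at score $s$ |
|---|---|---|---|---|
| $h$ | $\phi^\sigma$ | $+1$ | $1-R'$ | $(R'-s)_+$ |
| $h$ | $\phi^\sigma$ | $-1$ | $1-R'$ | $(R'+s)_+$ |
| $1$ | $\phi^\sigma$ | $+1$ | $1-\vartheta_\sigma$ | $(\vartheta_\sigma-s)_+$ |
| $1$ | $\phi^\sigma$ | $-1$ | $1+\vartheta_\sigma$ | $(s-\vartheta_\sigma)_+$ |

**Tab. 1.** The hard data set. Each row occurs for both signs $\sigma$.

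In this section $\delta=1/(2h+1)$ and $\delta_0=1/(2h+2)$. With $s_\sigma=w^\top\phi^\sigma+b$, the objective is

$$F(w,b)=\text{const}+\frac\lambda2\|w\|^2+\frac{\delta_0}2\sum_{\sigma=\pm}\Big(|s_\sigma-\vartheta_\sigma|+h\,(|s_\sigma|-R')_+\Big).\tag{10}$$

The answer to a query can be generated as follows. Draw $\sigma$ uniformly, and then a sign $Z\in\{-1,1\}$ with

$$\mathbb EZ=\delta\ \text{ if }s_\sigma\ge\vartheta_\sigma,\qquad\mathbb EZ=-\delta\ \text{ if }s_\sigma<\vartheta_\sigma.\tag{11}$$

If $s_\sigma\in[-R',R')$, return $0$ with probability $\delta_0$ and $Z\cdot(\phi^\sigma,1)$ otherwise. For other $s_\sigma$, the law of the answer does not depend on the kinks.

Order the queries of the network as $1,\dots,n$. Every output is then a function of the adaptive comparisons $Z_1,\dots,Z_n$ and of auxiliary randomness whose law does not depend on the kinks. We call these variables the *transcript*.

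**Lemma 5.1.** Let $\rho=r^2\delta_0/\lambda$, $K=\lfloor R/(2\rho)\rfloor+1$, $R'\ge R+2\rho$ and $q\in(1,2]$. Put

$$\Gamma=6n\delta^2\exp\Big\{(q-1)\Big(\frac{n\delta^2}{2(1-\delta)}-\frac{\ln K}q\Big)\Big\}.$$

For any output $\hat w$ of any sub-gradient algorithm, some choice of kinks satisfies Assumption 2.2 and

$$\frac\lambda2\,\mathbb E\|\hat w-w^*\|^2\ge\frac{r^2\delta_0^2}{2\lambda}\big(1-\sqrt\Gamma\big).$$

*Proof.* For $1\le j\le K$ let $b_j=2\rho(j-1)\in[0,R]$. For $\iota\in\{-1,0,1\}$, let $P_{j,\iota}$ be the law of the transcript when $\vartheta_\pm=b_j\pm\iota\rho$.

Take $\iota=\pm1$. By the triangle inequality, the nonconstant part of (10) is at least $\frac\lambda2\|w\|^2+\delta_0|w^\top u-\iota\rho|$. This is minimized at $\iota w_1$, where $w_1=\delta_0u/\lambda$. Since $u\perp\phi^++\phi^-$, the point $(\iota w_1,b_j)$ has $s_\pm=\vartheta_\pm$ and attains the bound. So $w^*=\iota w_1$, and we may take $b^*=b_j$.

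Let $N_j$ count the comparisons made at scores in $[b_j-\rho,b_j+\rho)$. Only these have different conditional laws under $P_{j,0}$ and $P_{j,\pm1}$. Each contributes at most $\delta\ln\frac{1+\delta}{1-\delta}\le3\delta^2$ to the relative entropy. The chain rule, Pinsker's inequality and the triangle inequality give

$$\mathrm{TV}(P_{j,1},P_{j,-1})^2\le6\delta^2\,\mathbb E_{j,0}N_j.\tag{12}$$

To bound $\mathbb E_{j,0}N_j$, let $P_0$ be the law of the transcript when all $Z_t$ are fair signs. The density $W_j=dP_{j,0}/dP_0$ is a product of $n$ factors $1\pm\delta Z_t$ with predictable signs. By Taylor's formula,

$$\mathbb E_0W_j^q=\Big(\frac{(1+\delta)^q+(1-\delta)^q}2\Big)^n\le\exp\frac{q(q-1)n\delta^2}{2(1-\delta)}.$$

The $K$ windows are disjoint, so $\sum_jN_j^{q'}\le n^{q'}$ for $q'=q/(q-1)$. Hölder's inequality, applied jointly in $j$ and the transcript, gives

$$\frac1K\sum_j\mathbb E_{j,0}N_j=\frac1K\sum_j\mathbb E_0[W_jN_j]\le nK^{-1/q'}\exp\frac{(q-1)n\delta^2}{2(1-\delta)}.$$

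With (12), the average of $\mathrm{TV}(P_{j,1},P_{j,-1})$ over $j$ is at most $\sqrt\Gamma$.

Finally, $\frac12(\|\hat w-w_1\|^2+\|\hat w+w_1\|^2)\ge\|w_1\|^2$. Integrate this against $\min(dP_{j,1},dP_{j,-1})$ and average over $j$. The mean of $\mathbb E\|\hat w-w^*\|^2$ over the $2K$ instances is at least $(1-\sqrt\Gamma)\|w_1\|^2$. $\square$

We can now state the main result.

**Theorem 5.2.** Let Assumption 2.1 hold.

(a) There are absolute constants $c_1,C_1>0$ such that, whenever $T\ge700M^3B^2\kappa$,

$$c_1\frac{\ln(3+\lambda^2R^2MT)}{\lambda MT}\le\mathcal R_T\le C_1\frac{\ln(3+\lambda^2R^2MT)}{\lambda MT}.$$

(b) For fixed $M,B,\lambda,R$,

$$\lim_{T\to\infty}\frac{\lambda MT}{\ln T}\,\mathcal R_T=\frac12.$$

Both statements remain true if $\Delta(\hat w)$ is replaced by $\frac\lambda2\|\hat w-w^*\|^2$, or if all convex 1-Lipschitz losses are admitted.

*Proof.* The upper bounds are Theorem 4.2 and Theorem 4.3 with $k\to\infty$. For the lower bounds use (3) and Lemma 5.1 with antipodal unit features, so that $r=1$.

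(a) Let $c=1/200$ and $q=2$, and take the least $h\ge1$ with $n\delta^2\le c\kappa$. Since $\kappa\le n$, we have $n\delta^2\ge c\kappa/9$, and hence $n\delta_0^2\ge c\kappa/16$. Also $K^2\ge\max\{1,\lambda^2R^2n/\kappa\}$, so $4\kappa K^2\ge e^\kappa$. Therefore

$$\Gamma\le6c\kappa\,(4\kappa)^{1/4}e^{-(1/4-c)\kappa}\le\tfrac14,$$

and $\mathcal R_T\ge c\kappa/(64\lambda n)$.

(b) Fix $\eta\in(0,1)$, let $q=1/(1-\eta/2)$, and choose $h$ so that $n\delta^2/\ln n\to1-\eta$. Then $\ln K\sim\frac12\ln n$, and the exponent in $\Gamma$ is $-(q-1)(\eta/4+o(1))\ln n$. Thus $\Gamma\to0$ and

$$\mathcal R_T\ge(1-\eta-o(1))\frac{\ln n}{2\lambda n}.$$

Now let $\eta\to0$.

The last assertion holds because the lower bounds were proved for the smaller error measure and the smaller class of losses, and the upper bounds for the larger ones. $\square$

**Remark 5.3.** In the lower bound of (b) we may decrease $R$ below $1$ and take $R'=1$. Then each agent has at most four nonzero slacks, and these lie in $[0,2]$.

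For features of norm at most $r$, rescaling multiplies the limit in (b) by $r^2$. The Fourier features of [13, Eq. (18)], with frequencies common to all agents, have squared norm $1/2$. For almost every choice of frequencies, Kronecker's theorem gives inputs $x$ with $\phi(x)$ arbitrarily close to $-\phi(0)$. So Lemma 5.1 applies with $r^2$ arbitrarily close to $1/2$. For these features and the summed objective $MF$ used in [13], the minimax error of the weights is therefore

$$(1+o(1))\,\frac{\ln T}{4\lambda T}.$$

It remains to justify measuring the error by $\Delta$. A standard two-point argument shows that the pair $(w,b)$ admits no fast rate.

**Proposition 5.4.** For any output $(\hat w,\hat b)$ of a sub-gradient algorithm, some data set satisfying Assumption 2.2 has $\mathbb EF(\hat w,\hat b)-\min F\ge R/(16\sqrt{MT})$.

*Proof.* Take $R'=2R$, $h=\lceil2\sqrt n\rceil$ and the two instances $\vartheta_+=\vartheta_-=\pm R$. Their minimizers are $(0,\pm R)$. By (10), their excess objectives sum to at least $2R\delta_0$ at every point. The relative entropy between the transcripts is at most $3n\delta^2\le3/16$, so the total variation is at most $1/2$. One of the two expected errors is thus at least $R\delta_0/2\ge R/(16\sqrt n)$. $\square$

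Given $\hat w$, the best bias is a weighted quantile of the numbers $y_{ij}(1-c_{ij})-\hat w^\top\phi_{ij}$. One final pass over the local data, outside the model (2), therefore yields a classifier whose excess objective is exactly $\Delta(\hat w)$.

## 6. CONCLUSION

We determined the minimax rate, with its constant, for learning the weights of the distributed SVM of [13] from stochastic sub-gradients. The order $\ln T/T$ is suboptimal for the strongly convex modification analyzed there, but it is the true order for the weights of the original problem. The leading term does not depend on the switching topology.

The lower bound uses unequal slacks and applies to algorithms that see only sub-gradients. It makes no claim about methods that read the slacks or the loss values. Our algorithms forward up to $M$ vectors per message and have large finite-time constants, and we have not tested them numerically. Whether plain consensus iterations can attain the constant $1/2$ is left open.

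## REFERENCES

[1] M. V. Burnashev and K. Sh. Zigangirov: An interval estimation problem for controlled observations. Problemy Peredachi Informatsii *10* (1974), 3, 51–61.

[2] A. Cotter, S. Shalev-Shwartz, and N. Srebro: The kernelized stochastic batch perceptron. In: Proc. International Conference on Machine Learning, 2012. arXiv:1204.0566

[3] M. Divilkovskiy and A. Gasnikov: Stochastic decentralized optimization of non-smooth convex and convex-concave problems over time-varying networks. arXiv:2508.09029 (2025).

[4] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright: Randomized smoothing for stochastic optimization. SIAM J. Optim. *22* (2012), 674–701.

[5] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth: The complexity of making the gradient small in stochastic convex optimization. In: Proc. Conference on Learning Theory, 2019. arXiv:1902.04686

[6] L. Gretta and E. Price: Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840 (2023).

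[7] M. Horstein: Sequential transmission using noiseless feedback. IEEE Trans. Inform. Theory *9* (1963), 136–143.

[8] D. Hush, C. Scovel, and I. Steinwart: Stability of unstable learning algorithms. Machine Learning *67* (2007), 197–206.

[9] R. M. Karp and R. Kleinberg: Noisy binary search and its applications. In: Proc. ACM-SIAM Symposium on Discrete Algorithms, 2007, pp. 881–890.

[10] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov: Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. arXiv:2405.18031 (2024).

[11] S. Lee and S. J. Wright: Approximate stochastic subgradient estimation training for support vector machines. arXiv:1111.0432 (2011).

[12] S. Shalev-Shwartz, Y. Singer, N. Srebro, and A. Cotter: Pegasos: primal estimated sub-gradient solver for SVM. Math. Programming *127* (2011), 3–30.

[13] Y. Wang, P. Lin, and H. Qin: Distributed classification learning based on nonlinear vector support machines for switching networks. Kybernetika *53* (2017), 595–611.

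[14] D. Yuan, Y. Hong, D. W. C. Ho, and G. Jiang: Optimal distributed stochastic mirror descent for strongly convex optimization. Automatica *90* (2018), 196–203.
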